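# Decentralized Nonconvex Robust Optimization over Unsafe Multiagent Systems: A Short Proof of Consensus and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Chen, Li, Cheng, Guo, and Huang bound the optimal gap of *DP-SCC-PL*, a differentially private and Byzantine-resilient decentralized stochastic gradient method, under the Polyak-Łojasiewicz (P-Ł) condition. This paper gives a short, self-contained proof of their main theorem. We measure disagreement in the root-mean-square norm and compare it with an explicit envelope. A local step overshoots the envelope by a factor of at most $1+\phi$, and aggregation contracts by $(1-\phi)/(1+\phi)$. Consensus therefore follows from a two-line induction, for decaying and constant step-sizes at once, and one descent inequality finishes the proof. The full parameter range is retained and no coefficient increases. The asymptotic bound is also strengthened: it holds for the last iterate, and with a decaying step-size the privacy noise alone leaves no residual error. We adopt two conventions on the mixing matrix that the original proof uses but its printed hypotheses misstate or omit, and we show by example that both are needed.

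## I. Introduction

Decentralized optimization lets the members of a multiagent system (MAS) fit a common model by talking only to their neighbors. The messages may reveal private data, and some may come from Byzantine agents. Hu et al. [1] counter both threats by adding Gaussian noise to the gradients and aggregating by self-centered clipping (SCC). Their main result [1, Theorem 2] bounds the optimal gap under the P-Ł condition and a decaying step-size. This paper proves that result by a shorter route, summarized in Table I.

**Table I. Comparison of the two proofs.**

| Step | Proof in [1] | This paper |
|---|---|---|
| Disagreement over one iteration | Squared estimates with two tuned Young parameters | Triangle inequality |
| Disagreement over time | Unrolled recursion and [3, Lemma 5] | Two-line induction |
| Descent | Auxiliary stochastic gradient at the average, three-part error split | One pathwise inequality |
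| Two step-size rules | Concluded separately | Treated together |

### A. Literature Review

He et al. in [2] introduced SCC. Wu et al. in [3] described resilient aggregation by a virtual weight matrix and a contraction constant, and bounded the stationarity error for smooth nonconvex costs. Ye et al. in [4] added privacy noise for strongly convex costs with bounded gradients. Gaucher et al. in [5] obtained near-optimal breakdown points under a different robustness criterion. Without Byzantine agents, Wang and Başar in [6] showed that persistent privacy noise is compatible with convergence. The only proof of [1, Theorem 2] that we know is the original one, which builds on [3].

The tools used below have precedents. Unsquared disagreement estimates are classical for deterministic methods [7]. The closest instance is due to Peng et al. [8], who unroll such a recursion for resilient aggregation, with exact gradients, a constant step-size, and a maximum-norm mixing condition. Koloskova et al. in [9] handle general schedules through a slow-decrease condition. Our descent step adapts the biased-gradient argument of Ajalloeian and Stich [10], which extends the P-Ł analysis in [11]. No result of these papers is assumed in our proofs.

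### B. Motivation and Challenge

The disagreement must be shown to be of the order of the step-size, although Byzantine messages may depend on the current noise. If the update is squared at the outset, cross terms have to be absorbed with auxiliary parameters, and the resulting recursion has to be solved for each schedule. The triangle inequality in $L^2$ holds under any dependence, so the cross terms never arise. A suitable envelope then makes it unnecessary to solve the recursion.

### C. Statement of Contribution

1. We prove the consensus theorem and the main theorem of [1] from three one-step estimates, one induction, and one descent inequality. Appendices A–D contain the whole argument.
2. The same argument improves the asymptotic error from $\mathcal O(\rho^2(\varpi^2+\sigma^2+\zeta^2)+\varpi^2)$ for the best iterate to $\mathcal O(\rho^2(\varpi^2+\sigma^2+\zeta^2))$ for the last iterate.
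3. We also obtain the constant step-size companion [1, Theorem 3], with two corrections. Each correction made to [1] on the mixing matrix or the bounds is justified by a counterexample.

The algorithm is unchanged, and its privacy analysis is not revisited.

### D. Organization

Sections II and III describe the model and the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

Let $N$ be the number of reliable agents, $J:=\mathbf 1\mathbf 1^\top/N$, and $P:=\mathbf I-J$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix $Z\in\mathbb R^{N\times n}$, the mean of its rows is $\bar z$, and its root-mean-square norm is

$$\|Z\|:=\big(\mathbb E\|Z\|_F^2/N\big)^{1/2}.\tag{1}$$

This is an $L^2$ norm, so it obeys the triangle inequality. For deterministic $A\in\mathbb R^{N\times N}$,

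$$\|AZ\|\le\|A\|_2\|Z\|,\qquad \|PZ\|\le\|Z\|,\qquad \mathbb E\|\bar z\|_2^2\le\|Z\|^2.\tag{2}$$

### B. System Model and Adversary Definition

The agents of an undirected network form a reliable set $\mathcal R$ and a Byzantine set $\mathcal B$. Agent $i$ has reliable neighbors $\mathcal R_i$ and Byzantine neighbors $\mathcal B_i$. The nonnegative, doubly stochastic matrix $W=[w_{ij}]$ is supported on the links and the diagonal. Byzantine messages may depend arbitrarily on all past and current states, samples, and noise.

The virtual weight matrix $\tilde W\in\mathbb R^{N\times N}$ moves the Byzantine weights to the diagonal:

$$\tilde w_{ii}:=w_{ii}+\sum_{b\in\mathcal B_i}w_{ib},\qquad \tilde w_{ij}:=w_{ij}\quad(j\ne i).\tag{3}$$

**Assumption 1 (Mixing).** $\tilde W$ is doubly stochastic, and $\lambda:=1-\|\tilde W-J\|_2^2>0$.

**Remark 1.** These are the conventions used in the proofs of [1], but its printed hypotheses differ in two places.

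- It defines $\lambda$ as $\|\tilde W-J\|_2^2$, whereas its proof of Theorem 1 sets that quantity equal to $1-\lambda$, as in [4].
- Its proof of Theorem 2 uses that $\tilde W$ is doubly stochastic. This holds for symmetric $W$, but not for every doubly stochastic $W$.

Sections V-A and V-B show that the main theorem is false if either convention is dropped.

### C. Problem Formulation

The reliable agents solve

$$\min_{x\in\mathbb R^n}f(x):=\frac1N\sum_{i\in\mathcal R}f_i(x),\qquad f_i(x):=\mathbb E f_i(x;\xi_i).\tag{4}$$

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Variance and heterogeneity).** For all $i$ and $x$, the estimator $\nabla f_i(x;\xi_i)$ is unbiased, $\mathbb E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|_2^2\le\sigma^2$, and $\|\nabla f_i(x)-\nabla f(x)\|_2\le\zeta$.

**Assumption 4 (Independence).** The samples $\xi_{i,k}$ and privacy noises $\tilde n_{i,k}$ of iteration $k$ are independent of each other and of the past. Each $\tilde n_{i,k}$ is a centered Gaussian vector with variance at most $\varpi^2$ per coordinate.

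**Assumption 5 (P-Ł condition).** $f^*:=\inf f$ is finite, and for some $\nu>0$ and all $x$,

$$\tfrac12\|\nabla f(x)\|_2^2\ge\nu\,(f(x)-f^*).\tag{5}$$

We abbreviate $v^2:=\sigma^2+n\varpi^2$ and $s^2:=v^2+\zeta^2$.

## III. Algorithm Reformulation

From arbitrary fixed points $x_{i,0}$, each reliable agent in *DP-SCC-PL* computes

$$\tilde x_{i,k}=x_{i,k}-\alpha_k\big(\nabla f_i(x_{i,k};\xi_{i,k})+\tilde n_{i,k}\big),\tag{6}$$

$$x_{i,k+1}=\tilde x_{i,k}+\sum_{j\in\mathcal R_i\cup\mathcal B_i}w_{ij}\,\mathrm{Clip}(\tilde x^i_{j,k}-\tilde x_{i,k},\tau_i).\tag{7}$$

Here $\mathrm{Clip}(z,\tau)$ projects $z$ onto the centered ball of radius $\tau$. The message $\tilde x^i_{j,k}$ from $j$ to $i$ equals $\tilde x_{j,k}$ when $j$ is reliable.

**Definition 1 (Contraction constant [1], [3]).** Let $\hat x_{i,k}:=\sum_{j\in\mathcal R}\tilde w_{ij}\tilde x_{j,k}$. A number $\rho\ge0$ is a contraction constant if, for all $i\in\mathcal R$, all $k$, and all Byzantine messages,

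$$\|x_{i,k+1}-\hat x_{i,k}\|_2\le\rho\max_{j\in\mathcal R_i\cup\{i\}}\|\tilde x_{j,k}-\hat x_{i,k}\|_2.\tag{8}$$

**Remark 2.** As in [1], (8) is a hypothesis of the theorems. It holds for the oracle threshold of [2], namely $\tau_i=\sqrt{A_i/\beta_i}$, where $\beta_i:=\sum_{b\in\mathcal B_i}w_{ib}$ and $A_i:=\sum_{j\in\mathcal R_i}w_{ij}\|\tilde x_{j,k}-\tilde x_{i,k}\|_2^2$. We take $\tau_i=\infty$ if $\beta_i=0$.

Indeed, clipping shortens a vector of length $\ell$ by $(\ell-\tau_i)_+\le\ell^2/(4\tau_i)$. So the left side of (8) is at most $A_i/(4\tau_i)+\beta_i\tau_i=\frac54\sqrt{\beta_iA_i}$, and it vanishes if $\beta_iA_i=0$. Each distance in $A_i$ is at most twice the maximum in (8). Hence $\rho=\frac52\max_i(\beta_i\sum_{j\in\mathcal R_i}w_{ij})^{1/2}$ is valid.

Stack the vectors $x_{i,k}$ and $\tilde x_{i,k}$ as the rows of $X_k$ and $\tilde X_k$. The algorithm becomes

$$\tilde X_k=X_k-\alpha_k(G_k+H_k+U_k),\qquad X_{k+1}=\tilde W\tilde X_k+E_k,\tag{9}$$

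with the matrices of Table II.

**Table II. The terms of (9).**

| Matrix | Row $i$ |
|---|---|
| $G_k$ | $\nabla f_i(\bar x_k)$ |
| $H_k$ | $\nabla f_i(x_{i,k})-\nabla f_i(\bar x_k)$ |
| $U_k$ | $\nabla f_i(x_{i,k};\xi_{i,k})-\nabla f_i(x_{i,k})+\tilde n_{i,k}$ |
| $E_k$ | $x_{i,k+1}-\hat x_{i,k}$ |

Given $X_k$, the rows of $U_k$ are independent and centered. Assumptions 2–4 thus give

$$\|H_k\|\le L\|PX_k\|,\quad \|PG_k\|\le\zeta,\quad \|U_k\|\le v,\quad \mathbb E\|\bar u_k\|_2^2\le v^2/N.\tag{10}$$

By (8), (9), and induction, all these matrices are square integrable. Every expectation below is therefore finite.

## IV. Theoretical Analysis

### A. Sketch of the Proof

We track three numbers:

1. the disagreement before aggregation, $\tilde d_k:=\|P\tilde X_k\|$;
2. the disagreement after aggregation, $d_k:=\|PX_k\|$;
3. the optimal gap, $\Delta_k:=\mathbb Ef(\bar x_k)-f^*$.

An induction shows that $d_k=\mathcal O(\alpha_k)$. The average $\bar x_k$ then performs stochastic gradient descent with a bias of size $\mathcal O((\rho+\alpha_k)s)$, up to a transient, and the P-Ł condition converts the squared bias into an optimal gap.

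In the notation of [1], $D_k:=\|PX_k\|_F^2$, so $\mathbb ED_k=Nd_k^2$. Throughout this section we use the range of $\rho$ and the constants of [1]:

$$0\le\rho<\frac{\lambda}{4\sqrt N},\qquad \eta:=\frac\lambda2-2\rho\sqrt N,\qquad \phi:=\frac{\eta}{2-\eta}.\tag{11}$$

Thus $0<\eta\le\frac12$, $0<\phi\le\frac13$, and $1-\eta=(1-\phi)/(1+\phi)$.

### B. Consensus Analysis

**Lemma 1 (One iteration).** *Under Assumptions 1–4,*

$$\tilde d_k\le(1+L\alpha_k)d_k+s\alpha_k,\tag{12}$$

$$\|E_k\|\le\rho\sqrt{2N}\,\tilde d_k,\tag{13}$$

$$d_{k+1}\le\frac{1-\phi}{1+\phi}\,\tilde d_k.\tag{14}$$

**Proof.** See Appendix A.

**Theorem 1 (Disagreement envelope).** *Let Assumptions 1–4 hold, and suppose that for all $k$,*

$$0<\alpha_k\le\frac{\phi}{2L},\qquad \alpha_{k+1}\ge(1-\phi)\alpha_k.\tag{15}$$

*Then for all $k$,*

$$d_k\le m_k:=\max\Big\{(1-\phi)^kd_0,\ \frac{2s\alpha_k}{\phi}\Big\}.\tag{16}$$

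**Proof.** See Appendix B.

**Remark 3.** Put $\theta:=\phi/(4\sqrt3L)$ and let $k_0>2/\phi$. The step-sizes in [1] are $\alpha_k\equiv c$ and $\alpha_k=c/(k+k_0)$, with $0<c\le\theta$. Both satisfy (15), because $\alpha_k\le\theta$ and $\alpha_{k+1}/\alpha_k\ge1-1/k_0$.

The constant $\vartheta:=4N(n\varpi^2+4\sigma^2+4\zeta^2)/\phi$ of [1, Theorem 1] is at least $4Ns^2/\phi$. Squaring (16) therefore gives

$$\mathbb ED_k\le(1-\phi)^{2k}D_0+\vartheta\alpha_k^2/\phi.$$

This implies both parts of that theorem, which has $(1-\phi)^k$ in the first term and, for the decaying step-size, an extra factor exceeding $2$ in the second.

### C. Convergence Analysis

Define

$$r_k:=\Big(\frac{L^2}{N}+\frac{6\rho^2}{\alpha_k^2}\Big)\mathbb ED_k+4N\rho^2s^2+\frac{L\alpha_kv^2}{N}.\tag{17}$$

**Theorem 2 (Optimal gap).** *Let Assumptions 1–5 and (15) hold, with $\nu\alpha_k\le1$ for all $k$. Then for every $K\ge0$,*

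$$\min_{1\le k\le K+1}\Delta_k\le\frac{\Delta_0+\sum_{k=0}^K\alpha_kr_k}{\nu\sum_{k=0}^K\alpha_k}.\tag{18}$$

*If moreover $\alpha_k$ is constant or of the form $c/(k+k_0)$, and $\alpha_\infty:=\lim_k\alpha_k$, then*

$$\limsup_{k\to\infty}\Delta_k\le\frac{(25N\rho^2+4L^2\alpha_\infty^2)s^2}{\nu\phi^2}+\frac{L\alpha_\infty v^2}{\nu N}.\tag{19}$$

**Proof.** See Appendix C.

The main theorem of [1] follows by substitution. Let $f^{\rm best}_{K+1}:=\min_{1\le k\le K+1}f(\bar x_k)$ and $\underline\theta:=\min\{\theta,1/\nu\}$.

**Corollary 1 (Decaying step-size; contains [1, Theorem 2]).** *Let Assumptions 1–5 hold, and let $\alpha_k=\underline\theta/(k+k_0)$ with $k_0>2/\phi$. For $K\ge1$, put $\ell_K:=\ln(K+k_0)-\ln k_0$. Then*

$$\begin{aligned}
\mathbb Ef^{\rm best}_{K+1}-f^*\le{}&\frac{\Delta_0}{\underline\theta\nu\ell_K}+\frac{\underline\theta L\sigma^2}{\nu\ell_K}\sum_{k=0}^K\frac1{(k+k_0)^2}\\
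&+\frac{L^2}{\nu\ell_K}\Big(\frac{96N\rho^2}{\eta}+\frac1N\Big)\sum_{k=0}^K\frac{\mathbb ED_k}{k+k_0}\\
&+\frac{8\rho^2}{\nu(1-\eta)\underline\theta^2\ell_K}\sum_{k=0}^K(k+k_0)\mathbb ED_k\\
&+\frac{64N\rho^2}{\nu\eta}(\sigma^2+\zeta^2)+\frac{4n}{\nu}\Big(1+\frac{8N\rho^2}{\eta}\Big)\varpi^2.
\end{aligned}\tag{20}$$

*Furthermore,*

$$\lim_{K\to\infty}\mathbb Ef^{\rm best}_{K+1}-f^*\le\limsup_{k\to\infty}\Delta_k\le\frac{25N\rho^2}{\nu\phi^2}\big(\sigma^2+\zeta^2+n\varpi^2\big).\tag{21}$$

**Proof.** See Appendix D.

**Remark 4.** Inequality (20) is the finite-time bound of [1] with its original constants. Inequality (21) implies the asymptotic bound of [1] and removes its separate $\mathcal O(\varpi^2)$ term. In particular, $\rho=0$ gives $\Delta_k\to0$ for every $\varpi$, whereas [1, Corollary 2] also requires $\varpi=0$. The same phenomenon appears in [4] for strongly convex costs.

**Remark 5 (Constant step-size).** For $\alpha_k\equiv\alpha\le\underline\theta$, (18) gives

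$$\mathbb Ef^{\rm best}_{K+1}-f^*\le\frac{\Delta_0}{\nu\alpha(K+1)}+\frac{L^2/N+6\rho^2/\alpha^2}{\nu(K+1)}\sum_{k=0}^K\mathbb ED_k+\frac{4N\rho^2s^2}{\nu}+\frac{L\alpha v^2}{\nu N}.\tag{22}$$

The finite-time bound printed in [1, Theorem 3] has an extra factor $1/\alpha$ on the disagreement sum. Inequality (22) implies it term by term when $\alpha\le1$, and for all $\alpha\le\underline\theta$ once that factor is deleted.

Inequality (19) gives the asymptotic error $\mathcal O(\rho^2s^2+\alpha v^2+\alpha^2s^2)$. This lies within the printed asymptotic bound except for a term $\mathcal O(\alpha^2\zeta^2)$. Section V-C shows that both printed bounds fail without these corrections.

## V. Counterexamples

All three examples have $n=1$, reliable agents $1$ and $2$, and the thresholds of Remark 2. They are noise-free, so the bounds $\sigma$ and $\varpi$ may be taken to be zero or arbitrarily small. The first two use a triangle whose third agent is Byzantine, with the decaying step-size of [1].

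### A. Case Study One: The Definition of $\lambda$

Let $W$ be symmetric with $w_{12}=w:=0.01$ and $w_{13}=w_{23}=4w$. Remark 2 gives $\rho=0.05$. The printed definition would give $\lambda=0.98^2$, so the condition $\rho<\lambda/(4\sqrt2)$ would hold.

Take $f_1=f_2=x^2/2$, so that $\zeta=0$, and let $X_0=(3,1)^\top$. When $\tilde X_k=(3c,c)^\top$ with $c>0$, both thresholds equal $c$. The attacker sends $4c$ to agent $1$ and $c$ to agent $2$, which yields

$$X_{k+1}=(1+w)\tilde X_k=(1+w)(1-\alpha_k)X_k.$$

Hence $\bar x_k$ stays positive and tends to infinity. The best gap has a positive limit, although the asymptotic bound would be zero.

### B. Case Study Two: Double Stochasticity of $\tilde W$

Let $w_{ii}=w_{13}=w_{32}=w_{21}=\frac12$, with all other weights zero. Then $W$ is doubly stochastic, but $\tilde W$ has rows $(1,0)$ and $(\frac12,\frac12)$. Here $\tau_1=0$, $\tau_2=\infty$, and $\rho=0$. Under either definition, $\lambda=\frac12$.

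Take $f_1=(x-1)^2/2$, $f_2=(x+1)^2/2$, and $X_0=(1,1)^\top$. Then $x_{1,k}\equiv1$ and $x_{2,k+1}=\frac12(1-\alpha_k)(1+x_{2,k})\ge0$. Thus $\Delta_k\ge\frac18$ for all $k$, although the asymptotic bound would again be zero.

### C. Case Study Three: A Constant Step-Size

Let there be no Byzantine agent, so that $\rho=0$, and let $w_{12}=w_{21}=\frac14$. For $t>0$, define $f_1,f_2$ by $f_i(0)=0$ and

$$f_1'(x)=t\big(x+\mathrm{Clip}(x,1)-1\big),\qquad f_2'(x)=t\big(x-\mathrm{Clip}(x,1)+1\big).$$

Then $f=tx^2/2$, $\nu=t$, and $L=\zeta=2t$. Take $a:=10^{-3}$ and $\alpha=a/t\le\underline\theta$.

The point $X_0=(0,-2a)^\top$ is fixed: the local step sends it to $(a,-3a)^\top$, and mixing sends it back. So $\Delta_k\equiv ta^2/2$ and $D_k\equiv2a^2$. This is the familiar constant step-size bias [7].

The printed asymptotic bound of [1, Theorem 3] is zero here. Its printed finite-time bound tends to $4at^2$, which is below the true gap when $t<a/8$.

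## VI. Conclusion

The convergence of *DP-SCC-PL* follows from an envelope for the root-mean-square disagreement and one descent inequality. The argument covers both step-size rules and controls the last iterate. It uses SCC only through (8), so it applies to any aggregation rule with that property and a doubly stochastic virtual matrix. We have not examined whether the dependence of (21) on $N$ and $\phi$ is optimal.

## VII. Appendix

### A. Proof of Lemma 1

Given $X_k$, the matrix $G_k$ is fixed and $U_k$ is centered. Hence $\|P(G_k+U_k)\|^2=\|PG_k\|^2+\|PU_k\|^2\le s^2$. By (9) and (10),

$$\tilde d_k\le d_k+\alpha_k\|H_k\|+\alpha_k\|P(G_k+U_k)\|\le(1+L\alpha_k)d_k+s\alpha_k,$$

which is (12).

Any two rows of $\tilde X_k$ are within distance $\sqrt2\|P\tilde X_k\|_F$. This follows by applying $\|y-z\|_2^2\le2\|y\|_2^2+2\|z\|_2^2$ to two distinct rows of $P\tilde X_k$. Since $\hat x_{i,k}$ is a convex combination of the rows of $\tilde X_k$, the same bound holds for the maximum in (8). So each row of $E_k$ has squared length at most $2\rho^2\|P\tilde X_k\|_F^2$, whose expectation is $2N\rho^2\tilde d_k^2$. This proves (13).

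Double stochasticity gives $P\tilde W=(\tilde W-J)P$. By (9), (13), and $\sqrt{1-\lambda}\le1-\lambda/2$,

$$d_{k+1}\le\big(\sqrt{1-\lambda}+\rho\sqrt{2N}\big)\tilde d_k\le(1-\eta)\tilde d_k,$$

which is (14). ∎

### B. Proof of Theorem 1

Clearly $d_0\le m_0$. Suppose that $d_k\le m_k$. Since $L\alpha_k\le\phi/2$ and $s\alpha_k\le\phi m_k/2$, inequalities (12) and (14) give

$$\tilde d_k\le(1+\phi)m_k,\qquad d_{k+1}\le(1-\phi)m_k\le m_{k+1}.$$

The last step uses $\alpha_{k+1}\ge(1-\phi)\alpha_k$. ∎

### C. Proof of Theorem 2

Averaging the rows in (9) and using $\mathbf 1^\top\tilde W=\mathbf 1^\top$ gives

$$\bar x_{k+1}=\bar x_k-\alpha_k(g+b+\bar u_k),\qquad g:=\nabla f(\bar x_k),\quad b:=\bar h_k-\bar e_k/\alpha_k.$$

Since $L\alpha_k\le\frac16$, (12) implies $\tilde d_k^2\le3d_k^2+2s^2\alpha_k^2$. By (2), (10), and (13),

$$\tfrac12\mathbb E\|b\|_2^2\le L^2d_k^2+\frac{2N\rho^2}{\alpha_k^2}\tilde d_k^2\le\Big(L^2+\frac{6N\rho^2}{\alpha_k^2}\Big)d_k^2+4N\rho^2s^2.\tag{23}$$

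The $L$-smoothness of $f$ and $L\alpha_k\le\frac12$ give, on every sample path,

$$\begin{aligned}
f(\bar x_{k+1})-f(\bar x_k)&\le-\alpha_k\langle g,g+b+\bar u_k\rangle+\frac{\alpha_k}2\|g+b\|_2^2+L\alpha_k^2\|\bar u_k\|_2^2\\
&=-\frac{\alpha_k}2\|g\|_2^2+\frac{\alpha_k}2\|b\|_2^2-\alpha_k\langle g,\bar u_k\rangle+L\alpha_k^2\|\bar u_k\|_2^2.
\end{aligned}$$

The only remaining inner product has mean zero, because $g$ is determined by $X_k$. No independence between $b$ and $\bar u_k$ is needed. Taking expectations and using (5), (10), and (23) yields

$$\Delta_{k+1}\le(1-\nu\alpha_k)\Delta_k+\alpha_kr_k.\tag{24}$$

Summing (24) over $0\le k\le K$ gives

$$\Delta_{K+1}+\nu\sum_{k=1}^K\alpha_k\Delta_k\le\Delta_0+\sum_{k=0}^K\alpha_kr_k.$$

Since $\Delta_{K+1}\ge\nu\alpha_0\Delta_{K+1}$, this proves (18).

For either schedule, $(1-\phi)^k/\alpha_k\to0$, so Theorem 1 gives $\limsup_k d_k/\alpha_k\le2s/\phi$. By (17) and $4\le\phi^{-2}$, the right side of (19) is at least $\limsup_k r_k/\nu$. For any larger number $C$, (24) gives

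$$\Delta_{k+1}-C\le(1-\nu\alpha_k)(\Delta_k-C)$$

for all large $k$. The factors $1-\nu\alpha_k$ are nonnegative, and their tail products tend to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_k\Delta_k\le C$, which proves (19). ∎

### D. Proof of Corollary 1

Theorem 2 applies by Remark 3 and $\underline\theta\le1/\nu$. Also $\mathbb Ef^{\rm best}_{K+1}-f^*\le\min_{1\le k\le K+1}\Delta_k$. In (17), bound $L\alpha_kv^2/N$ by $L\alpha_k\sigma^2+n\varpi^2$. Terms independent of $k$ are unchanged by the weighted average in (18). For the others, use $\sum_{k=0}^K\alpha_k\ge\underline\theta\ell_K$. This gives

$$\begin{aligned}
\mathbb Ef^{\rm best}_{K+1}-f^*\le{}&\frac{\Delta_0}{\underline\theta\nu\ell_K}+\frac{4N\rho^2s^2+n\varpi^2}{\nu}\\
&+\frac1{\nu\ell_K}\sum_{k=0}^K\left[\frac{\underline\theta L\sigma^2}{(k+k_0)^2}+\frac{L^2\,\mathbb ED_k}{N(k+k_0)}+\frac{6\rho^2(k+k_0)\mathbb ED_k}{\underline\theta^2}\right].
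\end{aligned}$$

As $0<\eta<1$, each coefficient is at most its counterpart in (20).

Finally, $\mathbb Ef^{\rm best}_{K+1}-f^*$ is nonnegative, nonincreasing in $K$, and at most $\Delta_{K+1}$. So (21) follows from (19) with $\alpha_\infty=0$. ∎
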